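# Water-Filling with Memory: Power Allocation and Wideband Feedback Capacity over Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent Gilbert-Elliott fading channels whose states are revealed to neither end and must be learned from the signal that carries the data. The channels operate in continuous time and white Gaussian noise, with known parameters, unlimited bandwidth and noiseless instantaneous output feedback. For non-identical channels with individual peak limits and a shared average power budget, we obtain the Shannon capacity in terms of explicit one-dimensional integrals and a single water level. It is achieved by switching each channel fully on or off at a belief threshold given by a closed-form Whittle index. For identical channels and a total power budget that holds at every instant, capacity is achieved by betting all the power on the channel most likely to be good. For every $N$, this capacity is a long-run average of a two-dimensional reflected diffusion. Both results come with a strong converse. For non-identical channels under the instantaneous budget, we determine the capacity within a factor of two.

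## I. Introduction

When the channel states are known, the best use of a power budget is given by water-filling [1]. This remains so when the receiver knows the states and reports them with a delay [2]. When nobody knows them, power both carries data and measures the channel. If the channel has memory, each allocation therefore affects all later ones. We ask what replaces water-filling in this situation.

Tang, Mansourifard and Krishnamachari [3] studied this question for two identical slotted Gilbert-Elliott channels and derived threshold properties of the optimal policy. They proposed non-identical channels, more than two channels and a Whittle index as next steps. Several identical channels were treated in [4]. In these models the rates are prescribed, and using a channel reveals its state exactly. The power levels must then be restricted, since otherwise a negligible power would reveal everything.

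Related work on channel selection also relies on reliable observations. With exact observations, the Whittle index [5] is known in closed form [6], and the myopic rule is optimal for identical positively correlated channels [7]. The latter result extends to acknowledgement feedback with a small false alarm probability [8], [9]. Rules that follow the leader are classical when unused arms are frozen [10], and have recently been studied for Gaussian scanning [11]. Keller and Rady [12] studied the control of one hidden two-state process in Gaussian noise.

In information theory, feedback capacity has been expressed as a dynamic program [13]. The low-power capacity of peak-limited Rayleigh fading without feedback is treated in [14], [15]. The closest work to our water-filling result is that of Agarwal, Honig and Ata [16]. They found that on-off pilot power maximizes an achievable rate in a diffusion model of Gauss-Markov fading. Here we optimize over all codes.

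Our contributions are the following, for continuous-time Gaussian channels with unlimited bandwidth and noiseless output feedback:

1. For any number of non-identical channels with peak limits and an average budget, we give the capacity and the optimal allocation in closed form (Theorem 1).
2. For any number of identical channels with an instantaneous budget, as in [3], we prove that betting on the most likely channel achieves capacity, and we give that capacity (Theorem 2).
3. For non-identical channels with an instantaneous budget, we show that the formula of Theorem 1 is correct within a factor of two (Theorem 3).

Our model is different from that of [3], where splitting the power raises the total rate. We do not claim to solve that slotted problem.

## II. Problem Formulation

### A. Channel model and assumptions

The states $G_1(t),\dots,G_N(t)\in\{0,1\}$ are independent stationary Markov processes. Channel $i$ moves from the bad state 0 to the good state 1 at rate $a_i>0$, and back at rate $b_i>0$. Its amplitude gains in the two states are $0\le g_{i,0}<g_{i,1}$. An input $A_i(t)$ produces the output
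$$dY_i=g_{i,G_i(t)}A_i(t)\,dt+dW_i,$$
where the $W_i$ are standard Wiener processes, independent of each other and of the states. We write
$$\theta_i=a_i+b_i,\qquad \bar p_i=a_i/\theta_i,\qquad \Delta_i=g_{i,1}-g_{i,0}.$$

A *policy* on $[0,T]$ is a bounded, progressively measurable functional $A$ of the output path. The law of $(G,Y)$ under a policy is defined, as usual, by Girsanov's theorem.

A code of rate $R$ assigns a policy to each of $\lceil e^{RT}\rceil$ equally likely messages, and its decoder sees only $Y$. The *capacity* is the supremum of the rates at which the error probability can be made to vanish as $T\to\infty$. The *strong converse* holds if the error probability tends to one at every larger rate.

### B. Power allocation strategies

We consider two budgets. Each must hold for every message and every output path.

*Average budget:* $A_i(t)^2\le Q_i$ for given peak limits $Q_i>0$, and $\int_0^T\sum_iA_i^2\,dt\le PT$. The capacity is denoted by $C_{\rm av}$.

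*Instantaneous budget:* $\sum_iA_i(t)^2\le P$ for all $t$. The capacity is denoted by $C_{\rm in}$. In this case we set $Q_i=P$.

A policy is *$\delta$-sampled* if its input changes only at multiples of $\delta$, where $T/\delta$ is an integer. Our codes use sampled policies, with $\delta$ tending to zero sufficiently fast as $T\to\infty$, and place the message in the signs of the input. This is the sense in which a strategy is said to achieve capacity.

### C. POMDP formulation

Fix a policy, and let $x_i(t)$ be the *belief*, the probability that $G_i(t)=1$ given the output up to time $t$. Put $u_i=A_i^2/Q_i\in[0,1]$ and
$$\mu_i(x)=\theta_i(\bar p_i-x),\qquad s_i(x)=\tfrac12Q_i\Delta_i^2x^2(1-x)^2,\qquad \varphi_i(x)=\tfrac12(g_{i,0}+\Delta_ix)^2 .$$

The likelihood of the state paths is a product over channels, so the channels remain independent given the output. We use three standard filtering facts [17], [18, Chs. 7 and 9]. First, the innovations $dB_i=dY_i-(g_{i,0}+\Delta_ix_i)A_i\,dt$ are independent Wiener processes. Second,
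$$dx_i=\mu_i(x_i)\,dt+\Delta_iA_ix_i(1-x_i)\,dB_i. \tag{1}$$
Third, the density $\Lambda$ of $Y$ with respect to Wiener measure $\mathbb P_0$ satisfies
$$\log\Lambda=I_T+\sum_i\int_0^T(g_{i,0}+\Delta_ix_i)A_i\,dB_i,\qquad I_T=\int_0^T\sum_iA_i^2\varphi_i(x_i)\,dt. \tag{2}$$

By (1), the drift of $-\sum_i\log[x_i(1-x_i)]$ is bounded above. Hence, for fixed $T$ and initial beliefs in $(0,1)$,
$$\Pr[\text{some belief leaves }[d,1-d]\text{ before }T]\to0\quad\text{as }d\to0, \tag{3}$$
uniformly over policies.

We write $o(T)$ for a term which, divided by $T$, tends to zero in probability uniformly over the policies considered. The next lemma turns capacity into a control problem with reward $I_T$. The underlying link between information and causal filtering goes back to [19].

**Lemma 1.** *Fix either budget.*

*(a) If $I_T\le RT+o(T)$ for all admissible policies, then the error probability tends to one at every rate above $R$.*

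*(b) If some admissible $\delta_T$-sampled policies with $T\delta_T\to0$ satisfy $I_T\ge RT-o(T)$, then every rate below $R$ is achievable.*

*Proof.* The stochastic integral in (2) has variance $O(T)$, so $\log\Lambda=I_T+o(T)$.

(a) Let message $n$ have density $\Lambda_n$ and decoding set $D_n$. Its success probability is at most
$$\Pr\nolimits_n[\Lambda_n>e^{(R+\epsilon)T}]+e^{(R+\epsilon)T}\mathbb P_0(D_n).$$
The first term vanishes uniformly in $n$, and $\sum_n\mathbb P_0(D_n)\le1$. Averaging over messages proves (a).

(b) Give each message a random sign function $\beta(t)=\pm1$, drawn independently and uniformly in each sampling period. Feed the given policy with $\int\beta\,dY$ in place of $Y$, and multiply its input by $\beta$. This leaves the law of $I_T$ unchanged. Fix $R''<R'<R$, use $\lceil e^{R''T}\rceil$ messages, and decode to the unique $n$ with $\Lambda_n\ge e^{R'T}$. The true message passes this test with probability tending to one.

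Let $\bar{\mathbb P}$ be the law of $Y$ averaged over the true signs. Condition on the state paths, the past output and the earlier signs. The output increment in the next period is then an equal mixture of Wiener measure shifted by two opposite paths, of squared Cameron-Martin norm $\alpha=O(\delta_T)$. The density of this mixture has second moment $\cosh\alpha$, so its relative entropy is at most $\log\cosh\alpha\le\alpha^2/2$. Convexity and the chain rule give $D(\bar{\mathbb P}\|\mathbb P_0)=O(T\delta_T)\to0$. Thus the total variation distance also vanishes.

The signs of the false messages are independent of $Y$. Under $\mathbb P_0$ each false message passes with probability at most $e^{-R'T}$, by Markov's inequality. A union bound shows that the error probability averaged over codes tends to zero. ∎

## III. Structure of the Optimal Policy: Average Budget

### A. Properties of the value function

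We first consider one channel and drop its subscript. Let $\kappa=Q\Delta^2/2$ and
$$\omega(x)=\Big(\frac{x}{1-x}\Big)^{(a-b)/\kappa}\exp\Big(-\frac{a}{\kappa x}-\frac{b}{\kappa(1-x)}\Big),\qquad m(x)=\frac{\omega(x)}{s(x)}.$$
Then $\omega'=\mu m$, and both functions vanish at 0 and 1. For $0\le\ell<\bar p$ define
$$n(\ell)=\int_\ell^1m+\frac{\omega(\ell)}{\mu(\ell)},\qquad e(\ell)=\frac{Q}{n(\ell)}\int_\ell^1m,\qquad r(\ell)=\frac{Q}{n(\ell)}\int_\ell^1\varphi m, \tag{4}$$
and set $e(\bar p)=r(\bar p)=0$ by continuity. We will see that $e(\ell)$ and $r(\ell)$ are the average power and the rate obtained by transmitting at peak power whenever the belief exceeds $\ell$.

The index of the channel is
$$w(\ell)=\frac{Q\varphi(\ell)+\chi(\ell)r(\ell)}{Q+\chi(\ell)e(\ell)},\qquad \chi=\frac{\theta s}{\mu^2}. \tag{5}$$
We also need the positive function
$$c(x)=\mu(x)\frac{s'(x)}{s(x)}+2\theta=2a\frac{1-x}{x}+2b\frac{x}{1-x}. \tag{6}$$

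**Lemma 2.** *The index increases continuously and strictly from $w(0)=\varphi(0)$ to*
$$w(\bar p)=\lambda^*:=\int_{\bar p}^1\varphi m\Big/\int_{\bar p}^1m .$$
*For every real $\lambda$, the function $r-\lambda e$ has a unique maximizer $\ell(\lambda)$ on $[0,\bar p]$. It is $0$ if $\lambda\le\varphi(0)$, $\bar p$ if $\lambda\ge\lambda^*$, and $w^{-1}(\lambda)$ otherwise. The maximum $\rho(\lambda)\ge0$ is differentiable, with $\rho'(\lambda)=-e(\ell(\lambda))$.*

*Proof.* Since $n'=\chi m$,
$$r'-\lambda e'=\frac mn\big[Q(\lambda-\varphi)-\chi(r-\lambda e)\big]=\frac mn(Q+\chi e)(\lambda-w). \tag{7}$$
In particular $r'=we'$. Differentiating the identity $Q(w-\varphi)=\chi(r-we)$ therefore gives
$$(Q+\chi e)w'=Q\varphi'+\chi'(r-we).$$
On $(0,\bar p)$ we have $\chi'/\chi=c/\mu>0$. We also have $r/e>\varphi$, which gives $w>\varphi$ and hence $r-we>0$. So $w'>0$.

The end values follow from $\chi(0)=0$ and from $\chi e\to\infty$ as $\ell\to\bar p$. Equation (7) identifies the maximizer. The formula for $\rho'$ is the envelope theorem for a unique maximizer. ∎

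Thus $w(\ell)$ is the price of energy at which $\ell$ is the best threshold, that is, the Whittle index of the belief $\ell$. We now solve the Bellman equation.

**Lemma 3.** *Let $\lambda<\lambda^*$, $\ell=\ell(\lambda)$ and $\rho=\rho(\lambda)$. There is a bounded, nonnegative $C^1$ function $v$ on $(0,1)$ for which $K=sv'+Q(\varphi-\lambda)$ is bounded and*
$$\mu v+\max(K,0)=\rho,\qquad K\le0\text{ on }(0,\ell),\qquad K\ge0\text{ on }(\ell,1). \tag{8}$$

*Proof.* Put $v=\rho/\mu$ on $(0,\ell]$. On $(\ell,1)$ put $v=\Omega/\omega$, where
$$\Omega(x)=\int_x^1[Q(\varphi-\lambda)-\rho]\,m .$$
For $x<\bar p$, (4) and the definition of $\rho$ give
$$\Omega(x)=n(x)[r(x)-\lambda e(x)]-\rho\int_x^1m\le\rho\,\frac{\omega(x)}{\mu(x)}, \tag{9}$$
with equality at $\ell$. So $v$ is continuous.

The derivative of $\Omega$ changes sign at most once, from positive to negative. Since $\Omega(\ell)\ge0=\Omega(1)$, we get $v\ge0$. Near 1, $v$ is bounded because $\int_x^1m\le\omega(x)/|\mu(x)|$. If $\ell=0$, then $\Omega(0)=0$, and $\int_0^xm\le\omega(x)/\mu(x)$ bounds $v$ near 0.

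On $(\ell,1)$, differentiation gives $K=\rho-\mu v$. This is nonnegative by (9) when $x<\bar p$, and because $\mu\le0$ when $x\ge\bar p$. If $\ell>0$, it tends to zero at $\ell$. On $(0,\ell)$ we have $K=\chi\rho+Q(\varphi-\lambda)$. This is increasing, and it vanishes at $\ell$ because $w(\ell)=\lambda$. Hence $K$ and $v'$ are continuous, and (8) holds. ∎

Let $I$ be this channel's contribution to $I_T$, and let $\mathcal E=\int_0^TA^2dt$ be its energy. Itô's formula for a primitive of $v$ gives, under any policy,
$$I-\lambda\mathcal E=\int_0^T(\mu v+uK)\,dt+o(T)=\rho T-\int_0^T[\max(K,0)-uK]\,dt+o(T). \tag{10}$$

### B. The structure of the optimal policy

**Theorem 1.** *Let the channels have arbitrary, possibly different, parameters. If $P\ge\sum_iQ_i$, let $\lambda=0$. Otherwise choose $\lambda>0$ with $\sum_ie_i(\ell_i(\lambda))=P$. Then*
$$C_{\rm av}=\sum_ir_i(\ell_i(\lambda))=\min_{\lambda'\ge0}\Big[\lambda'P+\sum_i\rho_i(\lambda')\Big], \tag{11}$$
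*and the strong converse holds. Capacity is achieved by the threshold strategy*
$$A_i^2=\begin{cases}Q_i,& x_i>\ell_i(\lambda),\\ 0,& x_i\le\ell_i(\lambda),\end{cases}$$
*stopped if the energy runs out. Channels with $\lambda_i^*\le\lambda$ are never used.*

*Proof.* The level $\lambda$ exists because $\sum_ie_i(\ell_i(\lambda))$ varies continuously from $\sum_iQ_i$ to 0. The second equality in (11) follows from the definition of $\rho_i$.

*Converse.* The last integrand in (10) is nonnegative. So every channel satisfies, under every policy,
$$I-\lambda'\mathcal E\le\rho(\lambda')T+o(T) \tag{12}$$
for $\lambda'<\lambda^*$. This extends to $\lambda'\ge\lambda^*$, because the left side is nonincreasing in $\lambda'$ and $\rho$ tends to 0 at $\lambda^*$. Sum (12) over the channels with $\lambda'=\lambda$, use the energy budget, and apply Lemma 1(a).

*Achievability.* Use the $\delta_T$-sampled threshold strategy with $T\delta_T\to0$, at first without stopping. A channel with $\lambda^*\le\lambda$ keeps the belief $\bar p$ and is never switched on.

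For any other channel, the last integrand in (10) is nonzero only if the belief has crossed $\ell$ since the last sampling time. This cannot happen if $\ell=0$. If $\ell>0$, then $K$ is bounded, continuous and zero at $\ell$, while the belief moves by $O(\sqrt{\delta_T})$ in mean during one period. In both cases
$$I-\lambda\mathcal E=\rho(\lambda)T+o(T).$$
Subtracting this from (12) gives $(\lambda-\lambda')\mathcal E\le[\rho(\lambda')-\rho(\lambda)]T+o(T)$. Let $\lambda'$ tend to $\lambda$ from both sides. By Lemma 2, $\mathcal E=e(\ell(\lambda))T+o(T)$, and therefore $I=r(\ell(\lambda))T+o(T)$.

The total energy is thus at most $PT+o(T)$. Stopping before the first period that would exceed the budget removes $o(T)$ from the energy, and hence from $I_T$. Lemma 1(b) completes the proof. ∎

## IV. Structure of the Optimal Policy: Instantaneous Budget

The channels now compete at every instant, so the problem no longer separates. In Subsections A to C they are identical, and we drop their subscripts. Write
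$$\varphi=\tfrac12g_0^2+\tfrac12(g_1^2-g_0^2)f,\qquad f(x)=2\nu x+(1-2\nu)x^2,\qquad \nu=\frac{g_0}{g_0+g_1}<\frac12 .$$
With $F_T=\int_0^T\sum_iu_if(x_i)\,dt$ we have
$$I_T\le\tfrac12P\,[g_0^2T+(g_1^2-g_0^2)F_T], \tag{13}$$
with equality if the full power is always used. A *leader* is a channel with the largest belief. The *betting strategy* gives all the power to a leader.

### A. Properties of the value function

The following function will govern the marginal value of power:
$$\psi(x,y)=c(x)[f(x)-y]-\mu(x)f'(x)=\psi_a(x,y)+\psi_b(x,y),$$
where
$$\psi_a=2a\frac{1-x}{x}(\nu x-y),\qquad \psi_b=2b\frac{x}{1-x}(q(x)-y),\qquad q(x)=\nu+(1-\nu)x .$$
On $[0,1]$ we have $\nu x\le f\le q\le1$.

**Lemma 4.** *Let $0<z<x<1$, $\nu z\le y\le1$ and $S=\psi(x,y)-\psi(z,y)$. Then*
$$S\ge\psi_b(x,y)-\psi_b(z,y)\ge-2b(x-z).$$
*If $z\le\bar p$, then $S\ge0$.*

*Proof.* The contributions of $\psi_a$ and $\psi_b$ are the two terms in
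$$\frac{S}{2(x-z)}=a\Big[\frac{y}{xz}-\nu\Big]+b\Big[\frac{1-y}{(1-x)(1-z)}-(1-\nu)\Big].$$
The first term is at least $a(y-\nu z)/z\ge0$, and the second is at least $-b$. If $z\le\bar p$, then $a/z\ge b/(1-z)$, so the sum is at least
$$\frac{b}{1-z}\big[(y-\nu z)+(1-y)-(1-\nu)(1-z)\big]=\frac{b}{1-z}\big[\nu(1-z)+(1-\nu)z\big]\ge0.\qquad∎$$

We evaluate the betting strategy on a lattice that moves with the drift. Fix $T$ and $0<h\le1$, and let
$$\xi_k(t)=\bar p+k\eta,\qquad \eta=he^{-\theta t},$$
for the finitely many integers $k$ with $-1\le\xi_k(T)\le2$. Extend $s$ by zero outside $(0,1)$. Extend $f$ by 0 on the left and by 1 on the right.

At a point $(t,\mathbf k)$, with $\mathbf k=(k_1,\dots,k_N)$, channel $j$ has belief $\xi_{k_j}(t)$. With $\mathbf 1_j$ the $j$th unit vector, define the commuting operators
$$L_jV=\frac{s(\xi_{k_j})}{\eta^2}\big[V(\mathbf k+\mathbf 1_j)-2V(\mathbf k)+V(\mathbf k-\mathbf 1_j)\big].$$
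Both neighbors exist whenever the coefficient is nonzero.

From now on $i$ denotes the leader of smallest index, $x$ its belief, and $z$ the belief of channel $j$. Let $V$ solve the finite linear system
$$-\partial_tV=L_iV+f(x),\qquad V(T,\cdot)=0 .$$
The right side preserves symmetric functions of $\mathbf k$, so $V$ is symmetric. Put
$$H_j=L_jV+f(z),\qquad H=-\partial_tV,\qquad \mathcal G=\partial_t+L_i .$$
The quantity $H_j$ is the marginal value of power on channel $j$. By symmetry, $H_j=H$ for every leader $j$. If $t=T$ or $z\notin(0,1)$, then $H_j=f(z)$. Our aim is to compare $H$ with $H_j$ when $j$ is not a leader.

**Lemma 5.** *If $0<x<1$, then $\mathcal GH=-\psi(x,H)$. If $j$ is not a leader and $0<z<1$, then $\mathcal GH_j=-\psi(z,H_j)$.*

*Proof.* By (6), the coefficient of $L_j$ has logarithmic time derivative $c(z)$. Hence, for any $j$ with $0<z<1$,
$$\partial_tH_j=c(z)L_jV-L_jH+\mu(z)f'(z)=-\psi(z,H_j)-L_jH .$$
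Taking $j=i$ gives the first claim. If $j$ is not a leader, then $i$ is still a leader at $\mathbf k\pm\mathbf 1_j$. Therefore $L_jH=L_jH_i=L_jL_iV=L_iH_j$. ∎

We use the following extremum principle repeatedly. Suppose a function $F$ attains its minimum over a closed set at $(t,\mathbf k)$, with $t<T$, and is differentiable in time there. If the set contains the later points $(t',\mathbf k)$ and the neighbors used by $L_i$, then $\mathcal GF\ge0$ at $(t,\mathbf k)$. At a maximum, $\mathcal GF\le0$. The sets used below contain the later points because $\xi_k(t)$ moves monotonically toward $\bar p$.

For a function $\Phi$ of one belief, put
$$\mathcal S_\eta\Phi(x)=s(x)\,[\Phi(x+\eta)-2\Phi(x)+\Phi(x-\eta)]/\eta^2 .$$
At a tie, a downward step of $i$ leaves the largest belief unchanged. So for nondecreasing $\Phi$, differentiable at $x$,
$$\mathcal G[\Phi(x)]\ge\mu(x)\Phi'(x)+\mathcal S_\eta\Phi(x). \tag{14}$$
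Equality holds if the leader is unique or if $\Phi(x-\eta)=\Phi(x)$.

**Lemma 6.** *(a) We have $0\le H_j\le1$ everywhere, and $H_j\ge\nu z$ if $0<z<1$.*

*(b) Let $0<d<\min(\bar p,1-\bar p)$. There is a constant $C_d$, independent of $h<d/4$, such that $|H-H_j|\le C_d(x-z)$ whenever $z\in[d,1-d]$.*

*Proof.* (a) A maximum of $H$ above 1 would have $t<T$ and $0<x<1$. There $\mathcal GH=-\psi(x,H)>0$, a contradiction.

A negative minimum of $H-\nu\min(x,2)$ would also have $t<T$ and $0<x<1$. By (14), $\mathcal G$ applied to this function would be smaller than $-\psi(x,\nu x)-\nu\mu(x)$. This is at most zero, since $\psi(x,\nu x)\ge2b\nu x$ and $\mu(x)\ge-bx$. Again we have a contradiction.

So $\nu\min(z,2)\le H_j\le1$ where $j$ is a leader. The same two arguments, using the second identity of Lemma 5, extend these bounds to all points. Outside $(0,1)$ we have $H_j=f(z)\ge0$.

(b) Let $\Sigma=h\sum_l\max(k_l-k_j,0)$, so that $x-z\le\Sigma\le Ne^{\theta T}(x-z)$. For a constant $M\ge6/d^2$, let $\Theta(\Sigma)=M\Sigma(d-\Sigma)$ up to $\Sigma=d/2$, and let $\Theta$ be constant afterwards.

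Suppose $\pm(H-H_j)-\Theta(\Sigma)$ has a positive maximum on $\{d\le z\le1-d\}$. By (a), it has $0<\Sigma<d/4$. It also has $t<T$, since $f(x)-f(z)\le2\Sigma\le\Theta(\Sigma)$. A step of the leader changes $\Sigma$ by $\pm h$, so $\mathcal G\Theta\le-2Ms(x)$.

Both $x$ and $z$ lie in $[d,1-d/2]$. There $s$ is bounded below and, by (a), the values of $\psi$ in Lemma 5 are bounded. For large $M$ this contradicts the extremum principle. Hence $|H-H_j|\le Md\,\Sigma$. ∎

### B. Properties of the decision regions

Lemma 4 compares the leader with channels whose belief is at most $\bar p$. For higher beliefs we need an auxiliary function.

**Lemma 7.** *Let $\bar p<\ell<1$. There are $\gamma\in(q(\ell),1]$ and a nondecreasing Lipschitz function $\Phi$, continuously differentiable on $(0,1)$, with the following properties.*

*(a) $\Phi=0$ on $(-\infty,\ell]$, $\Phi>0$ on $(\ell,\infty)$, and $f\le\gamma+\Phi\le1$.*

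*(b) Let $\mathcal R_\eta=\mathcal S_\eta\Phi+\mu\Phi'-c\Phi+\psi_b(\cdot,\gamma)$. There are positive numbers $\epsilon_h\to0$ such that, for all $\eta\le h$,*
$$\mathcal R_\eta\le\epsilon_hc\ \text{ on }(0,1),\qquad \mathcal R_\eta\ge-\epsilon_hc\ \text{ on }[\ell+h,1).$$

*Proof.* *Construction.* For $\hat x\in(\ell,1)$, solve
$$s\Phi''+\mu\Phi'-c\Phi+\psi_b(x,\gamma)=0 \tag{15}$$
on $[\ell,\hat x]$, with $\Phi'(\ell)=0$ and $\Phi(\hat x)=1-\gamma$. Since $c>0$, the solution exists, is unique, and is affine in $\gamma$. The maximum principle gives $\Phi\ge0$ when $\gamma=q(\ell)$ and $\Phi\le0$ when $\gamma=1$. Choose $\gamma\in[q(\ell),1]$ with $\Phi(\ell)=0$.

Substituting the constant $1-\gamma$ in the left side of (15) gives at most 0. Substituting $f-\gamma$ gives $sf''-\psi_a(x,\gamma)\ge0$, because $\gamma\ge\nu$. Comparison of the end values yields $f\le\gamma+\Phi\le1$.

*Monotonicity.* Write (15) as $(\omega\Phi')'=mc(\Phi-y_0)$, with $y_0=\psi_b(\cdot,\gamma)/c$. The function $y_0$ is the product of $q-\gamma$ and a positive increasing function. So $y_0'>0$ from the first point at which $y_0\ge0$.

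Suppose a point $x_1$ has $\Phi'(x_1)=0$ and $y_0(x_1)\ge\Phi(x_1)\ge0$. Then $\Phi<y_0$ just after $x_1$, so $\Phi'<0$ there, and both inequalities persist up to $\hat x$. If $\Phi'$ were negative anywhere, $x_1=\inf\{x:\Phi'(x)<0\}$ would be such a point. This would contradict $\Phi\le\Phi(\hat x)$. Hence $\Phi'\ge0$.

*The limit.* Let $\hat x\to1$ along a sequence on which $\gamma$ converges. The solutions converge locally in $C^2$ to the solution of (15) with $\Phi(\ell)=\Phi'(\ell)=0$, and the bounds persist. If $\gamma=q(\ell)$, the previous paragraph with $x_1=\ell$ would give $\Phi'<0$. So $\gamma>q(\ell)$ and $\Phi''(\ell+)>0$. Extending $\Phi$ by constants on both sides proves (a).

*Derivative bounds.* Both $\gamma+\Phi$ and $q$ lie within $2(1-x)$ of 1. So $|c\Phi-\psi_b(\cdot,\gamma)|\le C$ on $(\ell,1)$ for some $C$. If $|\mu(\ell)|\Phi'\ge C+1$ at some point, then (15) gives $s\Phi''\ge1$ from there on, and $\Phi$ would be unbounded. Hence $\Phi'$ and $s\Phi''$ are bounded.

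*Proof of (b).* For $x\le\ell-h$ we have $\mathcal R_\eta=\psi_b(x,\gamma)\le0$. For $|x-\ell|\le h$ we have
$$\mathcal S_\eta\Phi\le s(\ell)\Phi''(\ell+)+o(1)=-\psi_b(\ell,\gamma)+o(1),$$
so $\mathcal R_\eta\le o(1)$ as $h\to0$. For each fixed $d>0$, (15) gives $\mathcal R_\eta\to0$ uniformly on $[\ell+h,1-d]$.

Near 1, $\mathcal S_\eta\Phi$ is bounded uniformly in $\eta$. This follows from the bound on $s\Phi''$ when $1-x>2\eta$, and from the Lipschitz bound otherwise. So $\mathcal R_\eta$ is bounded there, while $c(x)\to\infty$ as $x\to1$. This proves (b). ∎

**Lemma 8.** *With $\ell$, $\gamma$ and $\epsilon_h$ as in Lemma 7, $H_j\le\gamma+\epsilon_h$ whenever $z\le\ell$.*

*Proof.* Consider $F=H-\gamma-\Phi(x)-\epsilon_h$ on the set where at most one belief exceeds $\ell$. Steps of the leader preserve this set. Ties occur in it only when $x\le\ell$, so equality holds in (14). By Lemma 7(a), a positive maximum would have $t<T$ and $0<x<1$. Since $\psi_a(x,\gamma)\le0$, Lemma 5 would give
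$$\mathcal GF\ge c(x)(F+\epsilon_h)-\mathcal R_\eta(x)>0,$$
which is impossible. This proves the claim when $j$ is a leader.

A maximum of $H_j$ on $\{z\le\ell\}$ exceeding $\gamma+\epsilon_h$ would therefore have $j$ not a leader, $t<T$ and $z>0$. There $\mathcal GH_j=-\psi(z,H_j)>0$, because $H_j>q(z)$. This is again impossible. ∎

Let $c_0=\min c=4\sqrt{ab}$. The next lemma shows that no channel is worth more than the leader, up to a term that is significant only near the horizon.

**Lemma 9.** *As $h\to0$, we have $H-H_j\ge-e^{-c_0(T-t)}-o(1)$, uniformly over all points.*

*Proof.* Put $D=H-H_j+e^{-c_0(T-t)}$. Where $0<z<x<1$, Lemma 5 gives
$$\mathcal GD\le c(x)D-S,\qquad S=\psi(x,H_j)-\psi(z,H_j). \tag{16}$$
Lemma 4 applies to $S$ by Lemma 6(a).

Suppose that $\min D=-M_h\le-M<0$ along a sequence $h\to0$. By Lemma 6(a), a minimizer has $t<T$ and $0<z<x<1$. So (16) gives $S\le-c_0M$ there. By Lemma 4, the minimizer has $z>\bar p$ and $x-z\ge c_0M/(2b)$. After passing to a subsequence, there are fixed levels $\bar p<\ell<\ell'<1$ with $z\le\ell$ and $x\ge\ell'$ at these minimizers.

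Apply Lemma 7 to $\ell$, and minimize $F=D-\Phi(x)$ on $\{\bar p\le z\le\ell\}$. The minimum is at most $-M_h-\Phi(\ell')$. For small $h$, the new minimizer has three properties.

- Since $D\ge-M_h$, we have $\Phi(x)\ge\Phi(\ell')>0$, and so $x>\ell+h$.
- We have $t<T$, because $F=f(x)-f(z)+1-\Phi(x)\ge0$ at time $T$.
- We have $x<1$. Otherwise $H=1$, and Lemma 8 gives $F\ge-\epsilon_h$.

The difference $\psi_b(x,y)-\psi_b(z,y)$ decreases in $y$. Lemmas 4 and 8 therefore give
$$S\ge\psi_b(x,\gamma+\epsilon_h)-\psi_b(z,\gamma+\epsilon_h)\ge\psi_b(x,\gamma)-\epsilon_hc(x).$$
Combining this with (14), (16) and Lemma 7(b),
$$0\le\mathcal GF\le c(x)F-S+\psi_b(x,\gamma)-\mathcal R_\eta(x)\le c(x)(F+2\epsilon_h).$$
For small $h$ this contradicts $F\le-M$. ∎

### C. The structure of the optimal policy

Let $\sigma=\sqrt{2s}$, and let $(X,Z)$ solve
$$dX=\mu(X)\,dt+\sigma(X)\,dB+(N-1)\,dJ,\qquad dZ=\mu(Z)\,dt-dJ, \tag{17}$$
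with $X_0=Z_0=\bar p$. Here $X\ge Z$, and $J$ is continuous, nondecreasing, and increases only when $X=Z$. One may think of $X$ as the leader's belief and $Z$ as the common belief of the other channels.

In the variables $X-Z$ and $X+(N-1)Z$, this is an equation with Lipschitz coefficients and normal reflection in a half-plane. Such an equation has a unique strong solution [20].

Temporarily allow independent initial states with arbitrary probabilities $\mathbf p\in(0,1)^N$ of being good. Let $V_T^*(\mathbf p)$ be the supremum of $\mathbb EF_T$ over policies, and let $\bar{\mathbf p}=(\bar p,\dots,\bar p)$.

**Lemma 10.** *Under the $\delta$-sampled betting strategy, $\mathbb EF_T$ has a limit $V_T^{\rm bet}(\mathbf p)$ as $\delta\to0$. Moreover:*

*(a) $V_T^*(\mathbf p)\le V_T^{\rm bet}(\mathbf p)+1/c_0$.*

*(b) $V_T^{\rm bet}(\bar{\mathbf p})=\mathbb E\int_0^Tf(X_t)\,dt$.*

*(c) $V_T^{\rm bet}(\mathbf p)\le V_T^*(\bar{\mathbf p})+t_0+NTe^{-\theta t_0}$ for $0\le t_0\le T$.*

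*Proof.* Fix a small $d>0$, and let $\zeta$ be a smooth probability density supported in $[-\iota,\iota]$, with $\iota<d/2$. For $\mathbf p\in[2d,1-2d]^N$, define the weighted sum
$$\langle F\rangle(t,\mathbf p)=\sum_{\mathbf k}F(t,\mathbf k)\prod_lh\,\zeta\big(e^{\theta t}(p_l-\bar p)-hk_l\big).$$
Only lattice beliefs within $\iota$ of $\mathbf p$ contribute. The weights sum to $1+o(1)$ as $h\to0$.

The function $U=\langle V\rangle$ is symmetric, $C^1$ in $t$ and smooth in $\mathbf p$. It vanishes at time $T$, and it lies in $[0,2T]$ for small $h$ because $0\le H\le1$. Put
$$\Gamma_0=-\partial_tU-\sum_l\mu(p_l)\partial_lU,\qquad \Gamma_j=\Gamma_0-s(p_j)\partial_j^2U-f(p_j).$$
Direct differentiation gives $\Gamma_0=\langle H\rangle$. Replacing $\zeta''$ by its second difference quotient and summing by parts gives, uniformly,
$$s(p_j)\partial_j^2U=\Big\langle\frac{s(p_j)}{s(z)}L_jV\Big\rangle+o(1)=\langle H_j\rangle-f(p_j)+O(\iota)+o(1).$$
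The last step uses $|L_jV|\le1$. Given $\epsilon>0$, choose first $\iota$ and then $h$ small. Lemmas 6 and 9 yield
$$0\le\Gamma_0\le1+\epsilon,\qquad \Gamma_j\ge-e^{-c_0(T-t)}-\epsilon,\qquad |\Gamma_j|\le C_d\big(\max_lp_l-p_j\big)+\epsilon. \tag{18}$$

Let $\tau$ be the time at which the beliefs leave $[2d,1-2d]^N$, and put $u_0=1-\sum_{j\ge1}u_j$. For any policy, Itô's formula gives
$$\Big|\,\mathbb EF_T-U(0,\mathbf p)+\mathbb E\int_0^{\tau\wedge T}\sum_{j=0}^Nu_j\Gamma_j\,dt\,\Big|\le3T\Pr[\tau<T]. \tag{19}$$
By (3), the right side tends to zero with $d$, uniformly over policies.

Under the sampled betting strategy, the belief of the channel in use is within $O(\sqrt\delta)$ of the largest belief, in mean. The expected integral in (19) is therefore at most $T(\epsilon+C_dO(\sqrt\delta))$ in absolute value. Under an arbitrary policy it is at least $-1/c_0-\epsilon T$. Letting $\delta\to0$, then $\epsilon\to0$, then $d\to0$ proves the existence of the limit and (a).

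For (b), apply Itô's formula along $(X,Z,\dots,Z)$. For a symmetric function the $dJ$ terms cancel, since $J$ increases only when all coordinates are equal. So (3) and (19) hold for this process with $u_1=1$, and $|\Gamma_1|\le\epsilon$ along it.

For (c), stay silent until $t_0$ and then use the sampled betting strategy. By (18) and (19), this policy earns at least $V_T^{\rm bet}(\mathbf p)-t_0$ in the limit $\delta\to0$.

To compare the two priors, note that $\mathbb EF_T$ cannot be treated as linear in the prior, because $f$ is quadratic. Instead use the identity
$$f(x)=\max_{y\in[0,1]}\big[f(y)+f'(y)(x-y)\big].$$
Let $x_j(t)$ be the beliefs computed from the prior $\mathbf p$, regarded as functionals of the output, and put
$$\widetilde F=\int_0^T\sum_ju_j\big[f(x_j)+f'(x_j)(G_j-x_j)\big]dt .$$
Under the prior $\mathbf p$ we have $\mathbb E\widetilde F=\mathbb EF_T$. Under the stationary prior, the identity gives $\mathbb E\widetilde F\le V_T^*(\bar{\mathbf p})$. The bracket lies in $[-1,1]$, so $|\widetilde F|\le T$.

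Outputs before $t_0$ carry no information. The two expectations of $\widetilde F$ therefore differ by at most $T$ times the $\ell^1$ distance between the laws of $G(t_0)$. That distance is at most $2Ne^{-\theta t_0}$. We have shown
$$V_T^{\rm bet}(\mathbf p)\le V_T^*(\bar{\mathbf p})+t_0+2NTe^{-\theta t_0}.$$
Finally, the factor 2 can be dropped. The function $V^*_{T-t_0}$ is convex in each prior separately, being a supremum of the multilinear expectations $\mathbb E\widetilde F$, and it takes values in $[0,T]$. Each belief at time $t_0$ is $(1-e^{-\theta t_0})\bar p+e^{-\theta t_0}p_j$. Replacing these by $\bar p$ one at a time lowers $V^*_{T-t_0}$ by at most $Te^{-\theta t_0}$ each. Since $V^*_{T-t_0}\le V^*_T$, this proves (c). ∎

**Theorem 2.** *For any number of identical channels, any $a,b,P>0$ and any $0\le g_0<g_1$,*
$$C_{\rm in}=\lim_{T\to\infty}\frac{P}{2T}\int_0^T\mathbb E\,(g_0+\Delta X_t)^2\,dt, \tag{20}$$
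*where $X$ is given by (17). The strong converse holds, and the betting strategy achieves capacity.*

*Proof.* By conditioning on the past output, $\bar V_T=\sup_{\mathbf p}V_T^*(\mathbf p)$ is subadditive. Since $0\le\bar V_T\le T$, the ratio $\bar V_T/T$ has a limit $\bar v$. Lemma 10 with $t_0=\sqrt T$ gives
$$\frac1T\,\mathbb E\int_0^Tf(X_t)\,dt=\frac{V_T^{\rm bet}(\bar{\mathbf p})}{T}\to\bar v .$$

Choose $T_0$ with $\bar V_{T_0}\le(\bar v+\epsilon)T_0$. Under any policy, the increments of $F$ over successive blocks of length $T_0$ are bounded and have conditional mean at most $\bar V_{T_0}$. Azuma's inequality gives $F_T\le\bar vT+o(T)$. With (13) and Lemma 1(a), this proves the strong converse.

Now use the sampled betting strategy, with $\delta_T$ so small that $T\delta_T\to0$ and $\mathbb EF_T\ge V_T^{\rm bet}(\bar{\mathbf p})-1$. The bounded variable $F_T/T$ has mean tending to $\bar v$, and it exceeds $\bar v+\epsilon$ with vanishing probability. It therefore converges to $\bar v$ in probability. Equality holds in (13), so Lemma 1(b) applies. ∎

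### D. Non-identical channels

For non-identical channels we do not determine $C_{\rm in}$ exactly. We bound it by combining Lemma 3 with the balanced-price idea of Guha, Munagala and Shi [21]. Take $Q_i=P$, and let $\lambda^\circ>0$ be the unique solution of $\lambda P=\sum_i\rho_i(\lambda)$.

**Theorem 3.** *For channels with arbitrary parameters and $Q_i=P$,*
$$\lambda^\circ P\le C_{\rm in}\le C_{\rm av}\le P\min\big(2\lambda^\circ,\ \max_i\lambda_i^*\big).$$

*Proof.* The instantaneous budget implies the average one. The last inequality follows from (11), with $\lambda'=\lambda^\circ$ and with $\lambda'=\max_i\lambda_i^*$.

For the first inequality, discard the channels with $\lambda_i^*\le\lambda^\circ$, for which $\rho_i(\lambda^\circ)=0$. At each sampling time, keep all the power on the current channel if its belief exceeds $\ell_i(\lambda^\circ)$. Otherwise move it to any channel above its own threshold, or stay silent if there is none. A channel not in use then has belief at most $\bar p_i$, so $\mu_iv_i\ge0$ for it. By (10),
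$$I_T=\int_0^T\Big[\lambda^\circ P\sum_iu_i+\sum_i(\mu_iv_i+u_iK_i)\Big]dt+o(T).$$
As in Theorem 1, threshold crossings between sampling times contribute $o(T)$. Apart from these, the integrand is at least $\lambda^\circ P$ during transmission. During silence it equals $\sum_i\rho_i(\lambda^\circ)=\lambda^\circ P$. Lemma 1(b) completes the proof. ∎

## V. Evaluation of the Capacity

Evaluating Theorem 1 requires only the integrals (4) and monotone one-dimensional searches for the thresholds and the water level. Some limits are simpler still.

**Corollary 1.** *(a) With fixed peak limits, $C_{\rm av}/P\to\max_i\lambda_i^*$ as $P\to0$.*

*(b) For identical channels, $C_{\rm in}=P\int_0^1\varphi m/\int_0^1m$ when $N=1$, and $C_{\rm in}\to P\int_{\bar p}^1\varphi m/\int_{\bar p}^1m$ as $N\to\infty$.*

*Proof.* (a) By (11), $\lambda\le C_{\rm av}/P\le\max_i\lambda_i^*$. The water level $\lambda$ tends to the upper bound as $P\to0$.

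(b) For $N=1$ the two budgets coincide, and Theorem 1 applies with $\ell=0$. As $N\to\infty$, the equation $N\rho(\lambda^\circ)=\lambda^\circ P$ forces $\lambda^\circ\to\lambda^*$. Now apply Theorem 3. ∎

Passing from one channel to infinitely many thus removes the part of the belief density below $\bar p$. The next result shows how much of this gain $N$ channels obtain at low power.

**Corollary 2.** *For identical channels, let $\bar g=g_0+\Delta\bar p$. As $P\to0$ with the other parameters fixed,*
$$C_{\rm in}=\frac{\bar g^2}{2}P+\Big(1-\frac1N\Big)\frac{\bar g\,\Delta^2\bar p(1-\bar p)}{\sqrt{\pi\theta}}P^{3/2}+O(P^2).$$

*Proof.* Put $S=X+(N-1)Z-N\bar p$ and $D=X-Z$, so that $X-\bar p=S/N+(1-1/N)D$. By (17),
$$dS=-\theta S\,dt+\sigma(X)\,dB,\qquad dD=-\theta D\,dt+\sigma(X)\,dB+N\,dJ .$$
Hence $\mathbb ES=0$. Since $D\,dJ=0$, both $\mathbb ES^2$ and $\mathbb ED^2$ are $O(P)$, uniformly in time.

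Let $\widetilde D$ solve the reflected equation for $D$ with the same $B$ and the constant coefficient $\sigma(\bar p)$. Reflection cannot increase $(D-\widetilde D)^2$, and $|\sigma(X)-\sigma(\bar p)|\le\sqrt P\,\Delta|X-\bar p|$. Itô's formula therefore gives $\mathbb E(D-\widetilde D)^2=O(P^2)$, uniformly in time.

The process $\widetilde D$ has the law of the absolute value of an Ornstein-Uhlenbeck process, so $\mathbb E\widetilde D_t\to\sigma(\bar p)/\sqrt{\pi\theta}$. Expanding the square in (20) gives the result. ∎

## VI. Conclusion

For wideband Gaussian Gilbert-Elliott channels with noiseless output feedback, water-filling has an exact counterpart when the states are hidden. Under peak limits and an average budget, an explicit index takes the place of the channel gain, and one water level determines all thresholds and the capacity. Under an instantaneous budget, identical channels never require the power to be split. The exact capacity of non-identical channels under an instantaneous budget remains open. So do the cases of finite bandwidth, limited feedback and more than two fading levels.

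## References

[1] A. J. Goldsmith and P. P. Varaiya, "Capacity of fading channels with channel side information," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[2] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] J. Tang, P. Mansourifard and B. Krishnamachari, "Power allocation over two identical Gilbert-Elliott channels," arXiv:1203.6630, 2012.

[4] J. Li, J. Tang and B. Krishnamachari, "Optimal power allocation over multiple identical Gilbert-Elliott channels," arXiv:1303.6771, 2013.

[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[6] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

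[8] Q. Zhao and B. Krishnamachari, "Structure and optimality of myopic policy in opportunistic access with noisy observations," arXiv:0802.1379, 2008.

[9] K. Wang, L. Chen, Q. Liu and K. Al Agha, "On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access," arXiv:1202.0477, 2012.

[10] A. Mandelbaum, "Continuous multi-armed bandits and multiparameter processes," *Ann. Probab.*, vol. 15, 1987.

[11] "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[12] G. Keller and S. Rady, "Optimal experimentation in a changing environment," *Rev. Econ. Stud.*, vol. 66, 1999.

[13] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] V. Sethuraman and B. Hajek, "Capacity per unit energy of fading channels with a peak constraint," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

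[15] V. Sethuraman, L. Wang, B. Hajek and A. Lapidoth, "Low-SNR capacity of noncoherent fading channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] M. Agarwal, M. L. Honig and B. Ata, "Adaptive training for correlated fading channels with feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control*, vol. 2, 1965.

[18] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[19] T. T. Kadota, M. Zakai and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[20] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, 1979.

[21] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.
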